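\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lem}{LEMMA}[section]
\newtheorem{prop}{PROPOSITION}[section]
\newtheorem{defn}{DEFINITION}[section]
\newtheorem{rem}{REMARK}[section]
\newtheorem{alg}{ALGORITHM}[section]
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\bR}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Computing all local maxima of a Gaussian symmetric tensor via real homotopy methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homotopy methods extract the real Z-eigenpairs of a tensor of order $m$ and dimension $n$ from about $(m-1)^n$ complex ones. We show that the upper part of the real spectrum of a random tensor can be computed on its own. Fix $m\ge3$ and consider a Gaussian symmetric tensor, to which an unknown low rank signal of norm at most $n^m$ may be added. We give a deterministic real continuation algorithm which, with probability tending to one as $n\to\infty$, lists all Z-eigenpairs above a prescribed nonnegative level below the stability threshold. Its number of real arithmetic operations has the same exponential rate as the expected number of such eigenpairs of the Gaussian tensor. In particular, it finds all local maxima of the associated form on the sphere, and the largest Z-eigenpair, in
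$\exp\big(n[\frac12\log(m-1)-\frac{m-2}{m}]+o(n)\big)$ operations. For $m=3$ this is $O(1.0134^n)$. The main step is to prove that, once $o(n)$ equations are dropped, every real solution above the level survives small deformations of the tensor without falling below the level.
\end{abstract}

\section{Introduction}

Tensor eigenvalues go back to Lim \cite{Lim} and Qi \cite{Qi}. For a real symmetric tensor $\cA$ of order $m$ and dimension $n$, the Z-eigenvectors are the critical points of the form $\cA x^m$ on the unit sphere. Applications often need only the top of this spectrum. Local maxima attract the shifted power method of Kolda and Mayo \cite{KM}. The extreme eigenpairs give the spectral norm and the best rank one approximation, and the global maximizer is the maximum likelihood estimator in tensor principal component analysis \cite{MR}. In the worst case, computing the largest eigenvalue is NP-hard \cite{HL}.

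Cui, Dai, and Nie \cite{CDN} compute the real eigenvalues in decreasing order by semidefinite relaxations. Chen, Han, and Zhou \cite{CHZ} trace one homotopy path for each of the $((m-1)^n-1)/(m-2)$ classes of complex eigenpairs counted in \cite{CS}, and then select the real ones. In their Section 4 they explain why the paths are not kept real: a real homotopy meets the discriminant, where solutions appear and disappear. Real continuation methods are known for fewnomial systems \cite{BS} and for patchworked systems \cite{EW}. One eigenpair of a complex Gaussian tensor can be found in average polynomial time \cite{Br}. None of these results bounds the cost of listing the large real eigenvalues in terms of their number.

For Gaussian symmetric tensors, where $\cA x^m$ is the energy of the spherical $m$-spin glass, that number is comparatively small. Auffinger, Ben Arous, and \v{C}ern\'y \cite{ABC} determined its exponential rate. When $m=3$ there are $2^n-1$ complex classes and, on average, about $1.4142^n$ real eigenpairs, but only about $1.0133^n$ local maxima. The local maxima lie essentially above a level known as the stability threshold. Hessian descent approaches this level in polynomial time \cite{Su21}, and for even $m$ no algorithm with Lipschitz dependence on the entries passes it \cite{HS}. The largest eigenvalue exceeds it by a constant factor \cite{ABC,Su17}. Sum of squares and spectral hierarchies trade running time against approximation ratio or signal strength \cite{BGL,WEM}, but they do not list the local maxima.

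In this paper we show that the counts of \cite{ABC} are also running times, up to a factor $e^{o(n)}$. The order $m\ge3$ is fixed, cost is measured in real arithmetic operations, and the guarantees hold with high probability over the tensor as $n\to\infty$. For each nonnegative level below the threshold, we list all eigenpairs above that level at the exponential rate of their expected number. Letting the level approach the threshold, we obtain all local maxima and the largest eigenpair, in $O(1.0134^n)$ operations when $m=3$. The same bounds hold after adding a signal of multilinear rank at most $n^{3/4}$ and norm at most $n^m$. They therefore apply to exact maximum likelihood estimation in the spiked model of \cite{MR,BMMN}, including weak signals.

Our method drops $k=o(n)$ of the eigenvalue equations and follows a net of the resulting real solution set. Two things could make this set lose a point as the tensor moves: a fold, or a passage below the prescribed level. Folds are excluded by negative curvature on the kernel of the Jacobian. This is the mechanism of second order open mapping theorems \cite[Chapter 20]{AS}, and Montanari and Subag \cite{MS} used such curvature to find one zero of a slightly underdetermined Gaussian system. The new point is the treatment of the level. Homogeneity and an inertia count show that, below the threshold, the kernel also contains many directions in which the eigenvalue increases. Our corrector is a form of multiparameter continuation \cite{Rh}, and we add equations one at a time, as in regeneration \cite{HSW}.

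Section 2 describes the model and states the results. In Section 3 we introduce partial eigenpairs, prove that they persist, and bound the size of their nets. Section 4 gives the algorithm and its analysis. Section 5 treats the local maxima and the largest eigenpair.

\section{Z-eigenpairs of Gaussian tensors}

Fix $m\ge3$ and put $d=m-1$. Constants, including those in $O(\cdot)$, depend only on $m$, and inequalities are asserted for sufficiently large $n$. We write $|v|$ for the Euclidean norm and $\|\cA\|$ for the Frobenius norm of a tensor. For a real symmetric tensor $\cA$ of order $m$, let
\[
F(x)=\cA x^{m-1},\qquad M=M(\lambda,x)=DF(x)-\lambda I .
\]
The matrix $M$ is symmetric, and
\begin{equation}\label{euler}
DF(x)x=dF(x),\qquad x\cdot D^2F(x)[v,v]=(d-1)\,v\cdot DF(x)v .
\end{equation}
A {\it Z-eigenpair} is a real solution $(\lambda,x)$ of
\begin{equation}\label{eig}
F(x)-\lambda x=0,\qquad \tfrac12(|x|^2-1)=0 .
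\end{equation}
Then $\lambda=\cA x^m$, and the Hessian of $\cA x^m$ on the sphere is $mM_\perp$, where $M_\perp$ is the compression of $M$ to $x^\perp$. The {\it index} of the eigenpair is the number of positive eigenvalues of $M_\perp$. A local maximum has index $0$, and the converse holds if $M_\perp$ is nonsingular.

\begin{defn}\label{model}
A Gaussian symmetric tensor $\cG$ is $\sqrt m$ times the average, over all permutations of the indices, of a tensor with independent $N(0,1)$ entries. For $j\le n$, a model tensor of dimension $j$ is a sum $\cS+\cG$ on $\bR^j$. Here $\cS$ is a deterministic symmetric tensor with $\|\cS\|\le n^m$ which lies in $E^{\otimes m}$ for a subspace $E$ of dimension at most $n^{3/4}$.
\end{defn}

The signal $\cS$ may be zero. Neither $\cS$ nor $E$ is given to the algorithm.

\begin{defn}
Put $\gamma=2^{-n^2}$. A point $z\in\bR^{n+1}$ is an approximate eigenpair, associated with a nonsingular solution $z^*$ of (\ref{eig}), if for every $i\ge0$ the $i$th Newton iterate of $z$ is within $\gamma^{2^i}$ of $z^*$.
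\end{defn}

We count arithmetic operations, square roots, and comparisons on a real random access machine. Let
\[
\Theta(u)=\frac12\log(m-1)-\frac{m-2}{4m}\,u^2,\qquad 0\le u\le2 .
\]
The following known count is used only for comparison. In our normalization the stability threshold is $2\sqrt{dn}$.

\begin{thm}\label{count}
\emph{\cite[Theorems 2.5 and 2.8, Remark 2.9]{ABC}} For a Gaussian symmetric tensor of dimension $n$ and fixed $u\in[0,2]$, the expected number of Z-eigenpairs with $\lambda\ge u\sqrt{dn}$ is $e^{n\Theta(u)+o(n)}$. The expected number of local maxima is $e^{n\Theta(2)+o(n)}$.
\end{thm}

Our main result is the following.

\begin{thm}\label{main}
Fix $m\ge3$. Let $n$ be sufficiently large, let $0\le u\le2-n^{-1/10}$, and let $\cA$ be a model tensor of dimension $n$. With probability at least $1-\exp(-n^{9/10})$, the deterministic Algorithm~\ref{sweep} performs at most
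\[
\exp\big(n\Theta(u)+O(n^{9/10}\log^3n)\big)
\]
operations and returns a list of approximate eigenpairs, together with the indices of the associated eigenpairs. The associated eigenpairs are distinct and include every Z-eigenpair with $\lambda\ge u\sqrt{dn}$.
\end{thm}

Let $\sigma$ be the semicircle law, with density $\sqrt{4-t^2}/(2\pi)\le1/\pi$ on $[-2,2]$, and put $\tau(t)=\sigma([t,\infty))$.

\begin{thm}\label{maxima}
Fix $m\ge3$ and $\alpha\in[0,1/2)$, and define $u_\alpha\in(0,2]$ by $\tau(u_\alpha)=\alpha$. For a model tensor of sufficiently large dimension $n$, each of the following holds with probability at least $1-2\exp(-n^{9/10})$.
\begin{itemize}
\item[(a)] One approximate eigenpair for each Z-eigenpair of index at most $\alpha n$ can be computed in $\exp(n\Theta(u_\alpha)+O(n^{9/10}\log^3n))$ operations. For $\alpha=0$ this lists exactly the local maxima, with exponent $\Theta(2)$.
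\item[(b)] An approximate eigenpair associated with the largest Z-eigenvalue can be computed in $\exp(n\Theta(2)+O(n^{9/10}\log^3n))$ operations.
\end{itemize}
\end{thm}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
$m$ & 3 & 4 & 5 & 6\\ \hline
complex eigenpairs & 2 & 3 & 4 & 5\\ \hline
real eigenpairs (expected, $\cS=0$) & 1.4142 & 1.7321 & 2 & 2.2361\\ \hline
cost of all local maxima, $e^{\Theta(2)}$ & 1.0133 & 1.0505 & 1.0976 & 1.1480\\ \hline
\end{tabular}
\caption{Bases of the exponential growth in $n$, rounded}
\end{table}

\begin{rem}{\rm
(a) When $\cS=0$, the second moment computation of Subag \cite{Su17} shows that the typical number of local maxima also has rate $\Theta(2)$. No algorithm can then list them with a smaller exponent. We make no such claim for part (b).

(b) The tensor $-\cA$ is again a model tensor. Hence the smallest eigenvalue and the spectral norm are obtained at the same cost.

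(c) The results are asymptotic, and the subexponential factor is large. We do not propose the algorithm as a practical replacement for that of \cite{CHZ}. It uses exponential memory, and it does not certify that its list is complete.
}\end{rem}

\section{Partial eigenpairs}

Throughout Sections 3 and 4, $0\le u\le2-n^{-1/10}$ and
\[
s=\lceil n^{3/4}\log n\rceil,\quad k=\lceil n^{9/10}\log^2n\rceil,\quad
\Lambda=8dn^m,\quad L=n^{m+1},\quad \lambda_j=u\sqrt{dj}.
\]
Since $\tau(2-\delta)\ge c\delta^{3/2}$ for $0\le\delta\le1$, we have
\begin{equation}\label{room}
k\tau(u)/s\to\infty\quad\mbox{uniformly in }u.
\end{equation}
In this section $\cT$ is a symmetric tensor of dimension $j$, where $3k\le j\le n$, and $F$ and $M$ refer to $\cT$. Let $W\subset\bR^j$ consist of the vectors whose first $k$ coordinates vanish, and let $P$ be the orthogonal projection onto $W$. Put
\[
\Phi^*(\lambda,x)=F(x)-\lambda x,\qquad \Phi=P\Phi^*,\qquad X_j=[\lambda_j,\Lambda]\times\bS^{j-1}.
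\]

\begin{defn}
A partial eigenpair of $\cT$ is a zero of $\Phi$ in $X_j$. The set of partial eigenpairs is denoted by $Z(\cT)$.
\end{defn}

Suppose that $\|\cT\|\le2n^m$. Then $Z(\cT)$ contains every Z-eigenpair with $\lambda\ge\lambda_j$. Moreover, on $|\lambda|\le2\Lambda$, $|x|\le2$, the map $\Phi^*$ and its first three derivatives have norm $O(n^m)=o(L)$. We use $L$ as a bound for these norms without further comment.

\subsection{Properties that hold at every point of the sphere}

A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ off it.

\begin{lem}\label{jets}
Let $F_0(x)=\cG x^{m-1}$, and fix orthogonal unit vectors $x,\nu$.
\begin{itemize}
\item[(a)] $F_0(x)$ has law $N(0,I+dxx^T)$.
\item[(b)] The compression of $DF_0(x)$ to $x^\perp$ is $\sqrt d$ times a GOE matrix, and is independent of $F_0(x)$.
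\item[(c)] The form $v\mapsto\nu\cdot D^2F_0(x)[v,v]$ on $\{x,\nu\}^\perp$ is given by $\sqrt{d(d-1)}$ times a GOE matrix, and is independent of $DF_0(x)$.
\end{itemize}
\end{lem}
\bp
By orthogonal invariance take $x=e_1$ and $\nu=e_2$. Entries of $\cG$ with different multisets of indices are independent. An entry whose indices have $N$ distinct orderings has variance $m/N$. The three objects have entries $\cG_{a1\cdots1}$, $d\,\cG_{ab1\cdots1}$ with $a,b\ge2$, and $d(d-1)\cG_{2ab1\cdots1}$ with $a,b\ge3$. This gives the variances. Independence follows by counting the indices different from $1$.
\ep

The signal contributes to $F$ a map with values in $E$ whose derivatives in directions orthogonal to $E$ vanish. Thus (b) and (c) apply to a model tensor on subspaces orthogonal to $E$.

The next estimate is the standard concentration argument of \cite{GZ}.

\begin{lem}\label{goe}
There is a constant $C$ such that, for a GOE matrix $H$ of size $N$, any real $t$, and $\Delta\ge CN^{3/4}$, the number of eigenvalues greater than $t\sqrt N$ is within $\Delta$ of $N\tau(t)$ with probability at least $1-2\exp(-\Delta^4/(16N^2))$.
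\end{lem}
\bp
By Bai's theorem \cite{Bai}, the expected number is $N\tau(t)+O(N^{3/4})$, uniformly in $t$. Put $w=\Delta/N$, and choose $(1/w)$-Lipschitz functions with
\[
1_{(t+w,\infty)}\le\varphi_-\le1_{(t,\infty)}\le\varphi_+\le1_{(t-w,\infty)}.
\]
If $C$ is large, the expectations of $\operatorname{tr}\varphi_\pm(H/\sqrt N)$ are within $\Delta/2$ of $N\tau(t)$. By the Hoffman--Wielandt inequality, these traces are $(\sqrt2/w)$-Lipschitz functions of the underlying standard Gaussians. Gaussian concentration bounds the probability of a one-sided deviation of size $\Delta/2$ by $\exp(-\Delta^2w^2/16)$.
\ep

For a triple $(\lambda,x,\mu)\in X_j\times\bS^{j-1}$, define the quadratic form
\[
Q(v)=\mu\cdot D^2F(x)[v,v]-(d-1)\lambda(\mu\cdot x)|v|^2 .
\]
Let $\Gamma$ be the set of triples for which either $\mu\cdot x=0$, or $\lambda=\lambda_j$ and $\mu\cdot x\le0$.

\begin{defn}
The tensor $\cT$ is good if it has the following properties.
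\begin{itemize}
\item[(G1)] $\|\cT\|\le2n^m$.
\item[(G2)] For every unit $x$ and real $y$, the number of eigenvalues of $DF(x)$ greater than $y$ is within $2s$ of $j\tau(y/\sqrt{dj})$. The same holds for the compression of $DF(x)$ to $W$, with $j-k$ in place of $j$.
\item[(G3)] For every triple within distance $L^{-3}$ of $\Gamma$, there is a unit vector $v\perp x$ with $PMv=0$ and $Q(v)\le-1/4$.
\end{itemize}
\end{defn}

If (G2) holds at $x$, then for any $\lambda$ the matrix $M$ has at most $5s$ eigenvalues in $(-1,1]$. Take the span of the other eigenvectors and impose the $k$ conditions $(I-P)My=0$. This gives a subspace $Y\subset\bR^j$ with
\begin{equation}\label{reg}
\operatorname{codim}Y\le k+5s,\qquad |PMy|\ge|y|\quad(y\in Y).
\end{equation}

The following lemma is where we use that the level lies below the threshold.

\begin{lem}\label{inertia}
Suppose that (G2) holds at $x$ and that $\lambda=\lambda_j$. Then $\ker PM$ contains a subspace of dimension at least $40s$ on which $v\cdot Mv\ge|v|^2/2$.
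\end{lem}
\bp
Let $U_+$ be spanned by the eigenvectors of $M$ with eigenvalues greater than $1$. Let $W_-\subset W$ be spanned by the eigenvectors of the compression of $M$ to $W$ with eigenvalues at most $-1$. Since $\lambda_j/\sqrt{d(j-k)}\ge u$, property (G2) gives
\[
\dim U_+\ge j\tau(u)-3s,\qquad \dim W_-\ge(j-k)(1-\tau(u))-3s .
\]
The kernel of $PM$ has dimension at least $k$, and $v\cdot Mw=0$ for $v\in\ker PM$ and $w\in W$. In particular it meets $W_-$ only in $0$. Hence, by (\ref{room}),
\[
\dim\big(U_+\cap(\ker PM\oplus W_-)\big)\ge k\tau(u)-6s\ge40s .
\]
For $v+w$ in this intersection,
\[
v\cdot Mv=(v+w)\cdot M(v+w)-w\cdot Mw\ge|v+w|^2+|w|^2\ge|v|^2/2 .
\]
The middle inequality shows that $v+w\mapsto v$ is injective. Its image is the required subspace.
\ep

\begin{prop}\label{good}
A model tensor of dimension $j$, $3k\le j\le n$, is good with probability at least $1-e^{-n}$.
\end{prop}
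\bp
The chi-square tail bound shows that (G1) fails with probability at most $e^{-n^2}$.

For (G2), first fix $x$. The compressions of $DF(x)$ to $x^\perp\cap E^\perp$ and to $W\cap x^\perp\cap E^\perp$ are $\sqrt d$ times GOE matrices. Passing to them removes at most $n^{3/4}+1$ dimensions. By interlacing, this changes the eigenvalue counts by $O(n^{3/4})$. It also changes their predicted values by $O(n^{3/4})$, because $N\mapsto N\tau(y/\sqrt{dN})$ has bounded derivative.

Apply Lemma~\ref{goe} with $\Delta=s$, for all integers $|y|\le L$ and all $x$ in an $L^{-1}$-net of the sphere. These are $n^{O(n)}$ events, each failing with probability at most $2\exp(-n\log^4n/16)$. Under (G1), all eigenvalues lie in $[-L/2,L/2]$, and moving $x$ to the net moves each by at most $1$. Moving $y$ by $O(1)$ changes the predicted counts by $O(\sqrt n)$. The total error is $s+O(n^{3/4})\le2s$.

For (G3), first fix a triple in $\Gamma$. Write $\mu=-ax+b\nu$, where $a,b\ge0$, $a^2+b^2=1$, and $\nu\perp x$ is a unit vector. By (\ref{euler}),
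\begin{equation}\label{split}
Q(v)=-a(d-1)\,v\cdot Mv+b\,\nu\cdot D^2F(x)[v,v].
\end{equation}
Condition on a value of $DF(x)$ for which (G2) holds at $x$. There is a subspace of $\ker PM$ of dimension at least $40s$ on which $a\,v\cdot Mv\ge a|v|^2/2$. For $a=0$ take the whole kernel, and for $a>0$ use Lemma~\ref{inertia}. Inside it choose a subspace of dimension $N=30s$ orthogonal to $x$, $\nu$, and $E$, depending only on $DF(x)$.

On this subspace apply Lemma~\ref{jets}(c), and then Lemma~\ref{goe} with $\Delta=N/10$. Except with probability $2e^{-cs^2}$, we get a subspace $V$ of dimension at least $10s$ on which $\nu\cdot D^2F(x)[v,v]\le-|v|^2$. Since $a+b\ge1$, (\ref{split}) gives
\begin{equation}\label{neg}
PMv=0,\qquad Q(v)\le-|v|^2/2\qquad(v\in V).
\end{equation}
As $s^2\ge n^{3/2}$, we may take a union bound over an $L^{-3}$-net of $\Gamma$, which has $n^{O(n)}$ points.

Now assume (G1) and (G2), and consider a triple within $2L^{-3}$ of a net point. Mark its data with tildes, and take $V$ and $Y$ from (\ref{neg}) and (\ref{reg}) at the net point. The sum $V\oplus Y$ is direct and has dimension greater than $j-k+1$. So it contains a unit vector $v+y\perp\tilde x$ with $P\tilde M(v+y)=0$. Then
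\[
|y|\le|PMy|=|P(M-\tilde M)(v+y)|\le2L^{-2},
\]
and therefore $\tilde Q(v+y)=Q(v)+O(L^{-1})\le-1/4$. The failure probabilities above sum to less than $e^{-n}$.
\ep

\subsection{Persistence of partial eigenpairs}

\begin{thm}\label{persist}
Let $\cT$ be good, and let $z^0\in X_j$ satisfy $|\Phi(z^0)|\le L^{-8}$. Then there is $z\in Z(\cT)$ with
\[
|z-z^0|\le4|\Phi(z^0)|^{1/2}.
\]
\end{thm}
\bp
Write $z^0=(\lambda^0,x^0)$, and let $z=(\lambda,x)$ minimize
\[
g(z)=|\Phi(z)|+\tfrac1{16}|z-z^0|^2
\]
on the compact set $X_j$. Since $g(z)\le g(z^0)$, the distance bound holds, and $|\Phi(z)|\le L^{-8}$. Suppose that $\Phi(z)\ne0$, and put $\mu=\Phi(z)/|\Phi(z)|\in W$.

Assume first that $\lambda=\Lambda$. Then $|\mu\cdot x|\le|Px|\le(|F(x)|+1)/\Lambda\le1/2$. The operator norm of $DF(x)$ is at most $\Lambda/4$. Along the tangent vector $v=\mu-(\mu\cdot x)x$, the derivative of $|\Phi|$ is therefore
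\[
\mu\cdot DF(x)v-\Lambda\big(1-(\mu\cdot x)^2\big)\le-\Lambda/2 .
\]
The derivative of the quadratic term is at most $1$, which contradicts minimality. Thus $\lambda<\Lambda$.

We have $\partial_\lambda g=-\mu\cdot x+(\lambda-\lambda^0)/8$. If $\lambda>\lambda_j$, this vanishes, so $|\mu\cdot x|\le L^{-4}$. If $\lambda=\lambda_j$, it is nonnegative, so $\mu\cdot x\le0$. In both cases $(\lambda,x,\mu)$ is within $L^{-3}$ of $\Gamma$.

Take $v$ from (G3), keep $\lambda$ fixed, and move along $x(t)=x\cos t+v\sin t$. At $t=0$,
\[
\Phi'=PMv=0,\qquad \Phi''=P\big(D^2F(x)[v,v]-dF(x)+\lambda x\big).
\]
Since $\mu\cdot F(x)=|\Phi|+\lambda\mu\cdot x$, we obtain $|\Phi|''=\mu\cdot\Phi''=Q(v)-d|\Phi|\le-1/4$. The second derivative of the quadratic term is $x\cdot x^0/8\le1/8$. Hence $g''<0$, a contradiction.
\ep

\subsection{The size of a net}

Let $\Psi$ be $\Phi$ or $\Phi^*$, and let $r\in\{j-k,j\}$ be its number of equations. Denote by $N(\Psi,\eps)$ the largest size of a subset of $\{z\in X_j:|\Psi(z)|\le\eps\}$ whose points have mutual distances greater than $2n\eps$. The next bound is a version of the Kac--Rice computation of \cite{ABC} for approximate solutions.

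\begin{thm}\label{size}
For a model tensor $\cT$ of dimension $j$, $3k\le j\le n$, and $0<\eps\le L^{-2}$,
\[
\mathbb E\big[N(\Psi,\eps)\,1_{\{\cT\ {\rm good}\}}\big]\le\eps^{r-j}\exp\big(n\Theta(u)+O(k\log n)\big).
\]
\end{thm}
\bp
{\it The determinant.} The logarithmic potential $\Omega(t)=\int\log|t-y|\,d\sigma(y)$ equals $t^2/4-1/2$ for $|t|\le2$. It equals $b^2/2-\log b$ for $|t|=b+1/b$ with $0<b\le1$. In particular it is $1$-Lipschitz, and
\begin{equation}\label{pot}
\Omega(t)+\frac12=\min_{0<p\le1}\Big(\frac{t^2p}{2(1+p)}-\frac12\log p\Big).
\end{equation}
Indeed, the derivative in $p$ has the sign of $t^2-(1+p)^2/p$, so the minimum is at $p=1$ in the first case and at $p=b^2$ in the second.

Write $t=\lambda/\sqrt{dj}$, and let $\cT$ be good. The function $\frac12\log(1+(y-\lambda)^2)$ has total variation $O(\log n)$ on $[-L,L]$. Sum it over the eigenvalues of $DF(x)$ and integrate by parts, using (G2). Since $\frac12\int\log(1+w^2/(t-y)^2)\,d\sigma(y)\le w$ for $w>0$, we get
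\begin{equation}\label{det}
\det(I+M^2)^{1/2}\le J(\lambda):=(dj)^{j/2}\exp\big(j\Omega(t)+Cs\log n\big).
\end{equation}
For $B=D\Psi(z)$, the matrix $I+BB^T$ is a principal submatrix of $I+M^2+xx^T\succeq I$. Thus $\det(I+BB^T)\le2J(\lambda)^2$.

{\it A volume bound.} Put $\rho=n\eps$, and let $\omega_j$ be the volume of the unit ball of $\bR^j$. For each point $z=(\lambda,x)$ of a separated set, consider the ellipsoid
\[
\{v=(v_0,v')\in\bR\times x^\perp:\ |Bv|^2+|v|^2\le\rho^2\}.
\]
Its volume is at least $\omega_j\rho^j/(\sqrt2J(\lambda))$. Map it into $\bR\times\bS^{j-1}$ by $v\mapsto(\lambda+v_0,(x+v')/|x+v'|)$. This map is injective and has Jacobian $(1+|v'|^2)^{-j/2}\ge1/2$. The image lies within $\rho$ of $z$, so different images are disjoint. On each image $|\Psi|\le\eps+\rho+L\rho^2\le(1+2/n)\rho$, and $J$ varies by a bounded factor. Therefore
\begin{equation}\label{vol}
N(\Psi,\eps)\,1_{\{\cT\ {\rm good}\}}\le\frac{C}{\omega_j\rho^j}\int_{\lambda_j-1}^{\Lambda+1}\int_{\bS^{j-1}}1_{\{|\Psi|\le(1+2/n)\rho\}}\,J(\lambda)\,dx\,d\lambda .
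\end{equation}

{\it The expectation.} Let $P_0$ be the projection onto $W_0=W\cap E^\perp$, and put $q=|P_0x|^2$. By Lemma~\ref{jets}(a), $\Psi(\lambda,x)$ is Gaussian with covariance at least $I$. Its projection onto $W_0$ has mean $-\lambda P_0x$ and covariance $I+d(P_0x)(P_0x)^T$. The quadratic form in a Gaussian density is at least the quadratic form of any marginal. Since $|\lambda|\rho=o(1)$, it follows that
\[
\Pr\big(|\Psi|\le(1+2/n)\rho\big)\le C\omega_r\rho^r(2\pi)^{-r/2}\exp\Big(-\frac{\lambda^2q}{2(1+dq)}\Big).
\]
Replacing $q$ by $\tilde q=\max(q,L^{-2})$ changes the right side by a bounded factor.

For uniform $x$, the variable $q$ has the beta law with parameters $a=\frac12\dim W_0$ and $j/2-a\in[k/2,k]$. Its density is at most $n^{O(k)}q^{a-1}\le n^{O(k)}\tilde q^{\,j/2}$. Also $\omega_r/\omega_j\le n^{O(k)}$, and the sphere has area at most $n^{O(1)}(2\pi e/j)^{j/2}$. Put $p=d\tilde q\in(0,d]$. The expectation of (\ref{vol}) is then at most $\eps^{r-j}n^{O(k)}\exp(j\sup h)$, where
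\[
h(t,p)=\frac12\log p+\frac12+\Omega(t)-\frac{t^2p}{2(1+p)},\qquad t\ge u-\frac1{\sqrt{dj}} .
\]

For $p\le1$, (\ref{pot}) gives $h\le0$. For $p\ge1$, the bound $\Omega(t)+1/2\le t^2/4$ gives
\[
h\le\frac12\log p-\frac{u^2(p-1)}{4(p+1)}+O(j^{-1/2}).
\]
The main term has derivative $1/(2p)-u^2/(2(1+p)^2)\ge0$, because $u\le2$. It equals $0$ at $p=1$ and $\Theta(u)$ at $p=d$. Hence $\Theta(u)\ge0$ and $j\sup h\le n\Theta(u)+O(\sqrt n)$.
\ep

\section{Computing the eigenpairs above a level via real homotopy}

We say that a finite set {\it $R$-covers} a set $Z$ if every point of $Z$ is within distance $R$ of it. Put $\eta=L^{-4}$.

\subsection{A corrector for nets}

To remove redundant points we use the shifted grids of Chan \cite{Chan}. For $h>0$ and $a=0,\dots,j+1$, the $a$th grid is the tiling of $\bR^{j+1}$ by cubes of side $h$, shifted by $ah/(j+2)$ in every coordinate. Every point is at distance at least $h/(2(j+2))$ from all walls of one of these grids. Indeed, each of its $j+1$ coordinates rules out at most one value of $a$. The {\it label} of a point consists of the first such $a$ and the cell of that grid which contains the point.

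\begin{alg}\label{correct}
{\rm (Correct a finite set $\cN\subset[0,\Lambda]\times\bS^{j-1}$ for $\Psi\in\{\Phi,\Phi^*\}$ at radius $R\le\eta$.)

{\bf Step 1.} For each $z\in\cN$ put $B=D\Psi(z)$. Consider every set $I$ of $2k$ coordinates such that the columns of $B$ outside $I$ are independent. For each $\xi\in(\eta R\,\mathbb Z\cap[-R,R])^I$, compute the vector $v$ that minimizes $|\Psi(z)+Bv|$ subject to $v_I=\xi$.

{\bf Step 2.} Replace each $z+v$ by a nearest point of $X_j$. Discard that point if $|\Psi|>R/L$ there.

{\bf Step 3.} Sort the remaining points by their labels for $h=R/n$, and return one point for each label.
}\end{alg}

\begin{lem}\label{corr}
Let $\cT$ be good, and suppose that $\cN$ $R$-covers the zeros of $\Psi$ in $X_j$. Then the output of Algorithm~\ref{correct} $(R/4)$-covers them and has at most $(j+2)N(\Psi,R/L)$ points. The cost is at most $n^{O(k)}(1+|\cN|)\log((1+|\cN|)/R)$.
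\end{lem}
\bp
Fix $z\in\cN$. Let $V$ be spanned by the right singular vectors of $B$ belonging to its $2k$ smallest singular values, with the kernel included. By (\ref{reg}) the other singular values are at least $1$, so $|Bw|\ge\operatorname{dist}(w,V)$ for all $w$. Choose $I$ to index a minor of largest modulus in a basis matrix of $V$. Cramer's rule gives $|v|\le\sqrt{2k(j+1)}\,|v_I|$ for $v\in V$. If $w_I=0$ and $v\in V$ is nearest to $w$, then $|v_I|\le|v-w|$. Hence
\begin{equation}\label{frozen}
|w|\le\big(1+\sqrt{2k(j+1)}\big)\operatorname{dist}(w,V)\le n|Bw|\qquad\mbox{whenever }w_I=0 .
\end{equation}
In particular, Step 1 uses this $I$.

Let $z+v^*\in X_j$ be a zero with $|v^*|\le R$. Then $|\Psi(z)+Bv^*|\le LR^2\le L\eta R$. Round the coordinates of $v^*$ in $I$ toward zero to multiples of $\eta R$, and call the result $v'$. We have $|v'-v^*|\le\sqrt n\,\eta R$ and $|\Psi(z)+Bv'|\le2\sqrt nL\eta R$. The minimizer $v$ for $\xi=v'_I$ satisfies $|B(v-v')|\le4\sqrt nL\eta R$. By (\ref{frozen}), $|v-v^*|\le5n^{3/2}L\eta R$.

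Passing to a nearest point of $X_j$ at most doubles the distance to the zero. So Step 2 produces a point within $L^2\eta R=R/L^2$ of the zero, and does not discard it. A cell has diameter at most $R/8$. This proves the covering claim.

The points that survive Step 2 lie in $N(\Psi,R/L)$ balls of radius $2nR/L$. The diameter of such a ball is less than $h/(2(j+2))$, so it contains at most one label for each $a$. This proves the size bound. Finally, Step 1 creates $n^{O(k)}$ points for each $z$, and their cells are found by binary search.
\ep

\subsection{The homotopy}

Let $\cA_j$ be the principal subtensor of $\cA$ on the first $j$ coordinates. For $\theta\in[0,\pi]$ define an isometry $U_\theta:\bR^j\to\bR^{j+1}$ by
\[
U_\theta y=(y_1\cos\theta,\,y_2,\dots,y_j,\,y_1\sin\theta).
\]
Let $\cT_{j,\theta}$ be the symmetric tensor with $\cT_{j,\theta}\,y^m=\cA_{j+1}(U_\theta y)^m$. It is a model tensor of dimension $j$, and $\cT_{j,0}=\cA_j$. Our homotopy is
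\begin{equation}\label{hom}
P\big(\cT_{j,\theta}\,y^{m-1}-\lambda y\big)=0,\qquad(\lambda,y)\in X_j,\quad\theta\in[0,\pi].
\end{equation}
The images of the maps $U_\theta$ fill $\bR^{j+1}$. The equations numbered $k+1,\dots,j$ for $\cA_{j+1}$ at $U_\theta y$ are exactly (\ref{hom}), and $\lambda_{j+1}\ge\lambda_j$. Therefore
\begin{equation}\label{lift}
Z(\cA_{j+1})\subset\bigcup_{\theta\in[0,\pi]}\{(\lambda,U_\theta y):(\lambda,y)\in Z(\cT_{j,\theta})\}.
\end{equation}
Let $K$ be the power of two in $[L^{10},2L^{10})$, and put $\theta_i=\pi i/K$. The sines and cosines of these angles can be computed with square roots.

\begin{alg}\label{sweep}
{\rm (Compute the Z-eigenpairs of $\cA$ with $\lambda\ge u\sqrt{dn}$.)

{\bf Step 1.} Start. Put $j=3k$. Project a sufficiently fine cubical grid onto $X_j$ to obtain a set $\cN$ of $n^{O(k)}$ points which $(\eta/4)$-covers $X_j$.

{\bf Step 2.} Continuation. Put $\cN_0=\cN$. For $i=1,\dots,K$, obtain $\cN_i$ by correcting $\cN_{i-1}$ at radius $\eta$ for the map $\Phi$ of $\cT_{j,\theta_i}$.

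{\bf Step 3.} Adding a variable and an equation. Collect the points $(\lambda,U_{\theta_i}y)$ with $(\lambda,y)\in\cN_i$ and $0\le i\le K$. Correct this set at radius $\eta$ for the map $\Phi$ of $\cA_{j+1}$, and call the result $\cN$. Increase $j$ by one. If $j<n$, return to Step 2.

{\bf Step 4.} End game. Correct $\cN$ successively for the map $\Phi^*$ of $\cA$ at radii $\eta,\eta/4,\eta/16,\dots$, ending with the first radius that is at most $\gamma^8$.

{\bf Step 5.} For each of the $n+2$ shifted grids of side $\gamma^4$ in turn, retain one point in each occupied cell. Return the remaining points, each with the number of positive eigenvalues of $M_\perp$.
}\end{alg}

The last numbers are found by symmetric Gaussian elimination. To justify the end game we need a crude bound on the conditioning.

\begin{lem}\label{cond}
Let $\cA$ be a model tensor of dimension $n$. The probability that (G1) holds and that some $z\in X_n$ satisfies both $|\Phi^*(z)|\le\gamma$ and $\sigma_{\min}(M_\perp)\le\gamma$ is at most $\gamma^{1/2}$. Here $\sigma_{\min}$ is the least singular value.
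\end{lem}
\bp
The triples $(\lambda,x,v)$ with $(\lambda,x)\in X_n$ and a unit vector $v\perp x$ have a $\gamma$-net of size $n^{O(n)}\gamma^{-(2n-2)}$. On the event in question, some net point satisfies $|\Phi^*|\le2L\gamma$ and $|M_\perp v|\le2L\gamma$. By Lemma~\ref{jets}, at a fixed point these two vectors form a Gaussian vector of dimension $2n-1$ with covariance at least $I$. So the probability is at most $n^{O(n)}\gamma^{-(2n-2)}(4L\gamma)^{2n-1}\le\gamma^{1/2}$.
\ep

\subsection{Proof of Theorem~\ref{main}}

The algorithm calls the corrector $n^{O(1)}$ times. Each call concerns a model tensor, and its dimension, angle, and radius are fixed in advance. In Steps 2 and 3 we have $\eps=R/L=L^{-5}$ and $j-r=k$. In Step 4 we have $r=j$. In both cases $\eps^{r-j}\le n^{O(k)}$.

Apply Proposition~\ref{good}, Lemma~\ref{cond}, and Theorem~\ref{size} with Markov's inequality. Outside an event of probability at most
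\[
n^{O(1)}(e^{-n}+n^{-k})+\gamma^{1/2}\le\exp(-n^{9/10}),
\]
all these tensors are good, the event of Lemma~\ref{cond} does not occur, and every call has
\[
N(\Psi,R/L)\le\exp\big(n\Theta(u)+O(k\log n)\big).
\]
We work on this event. Once the covering hypotheses are checked, Lemma~\ref{corr} gives the stated operation count.

We claim that $\cN$ $(\eta/4)$-covers $Z(\cA_j)$ at each dimension $j$. This holds after Step 1. Suppose that $|\theta-\theta_i|\le\pi/K$. At any point of $Z(\cT_{j,\theta})$, the map $\Phi$ of $\cT_{j,\theta_i}$ has norm at most $m\|\cA\|\pi/K\le L^{-9}$. Theorem~\ref{persist}, applied to $\cT_{j,\theta_i}$, shows that
\begin{equation}\label{near}
\mbox{every point of }Z(\cT_{j,\theta})\mbox{ is within }4L^{-9/2}\le\eta/4\mbox{ of }Z(\cT_{j,\theta_i}).
\end{equation}
By (\ref{near}), Lemma~\ref{corr}, and induction on $i$, the set $\cN_i$ $(\eta/4)$-covers $Z(\cT_{j,\theta_i})$. By (\ref{lift}) and (\ref{near}), the set collected in Step 3 covers $Z(\cA_{j+1})$ within $\eta/2+\pi/K\le\eta$. Another application of Lemma~\ref{corr} proves the claim for $j+1$.

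Every Z-eigenpair with $\lambda\ge\lambda_n$ belongs to $Z(\cA)$. After Step 4, therefore, $\cN$ $\gamma^8$-covers these eigenpairs, and $|\Phi^*|\le\gamma^8$ on $\cN$.

Let $z\in\cN$, so that $\sigma_{\min}(M_\perp)>\gamma$. For $w\perp x$, the Jacobian of (\ref{eig}) sends $(\dot\lambda,w+tx)$ to $(Mw+tMx-\dot\lambda x,\,t)$. Solving successively for $t$, $w$, and $\dot\lambda$ shows that its inverse has norm at most $L^3/\gamma\le\gamma^{-2}$. By the Newton--Kantorovich theorem, there is a nonsingular eigenpair $z^*$ within $2\gamma^6$ of $z$, and it is the only eigenpair within $\gamma^3$ of $z$. The Newton errors satisfy $e_{i+1}\le\gamma^{-3}e_i^2$. Hence $z$ is an approximate eigenpair, and every eigenpair with $\lambda\ge\lambda_n$ is associated with some point of $\cN$.

Points associated with different eigenpairs are more than $\gamma^3/2$ apart, and so are those eigenpairs. Such points never share a cell in Step 5. On the other hand, all points associated with $z^*$ share a cell in the grid that gives the label of $z^*$. Thus exactly one of them is returned. Finally, the matrix $(I-xx^T)M(I-xx^T)-xx^T$ has least singular value greater than $\gamma$ at $z$, and changes by $O(L\gamma^6)$ from $z$ to $z^*$. So the returned index is correct.
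\ep

\section{Computing the local maxima and the largest eigenpair}

We now prove Theorem~\ref{maxima}.

\medskip
\bp
(a) Run Algorithm~\ref{sweep} with $u=u_\alpha-n^{-1/10}$, and work on the event of Subsection 4.3. The semicircle density decreases on $[0,2]$, so
\[
\tau(u)\ge\alpha+\tau(2-n^{-1/10})\ge\alpha+cn^{-3/20}.
\]
By (G2) and interlacing, an eigenpair with $\lambda<u\sqrt{dn}$ has index at least $n\tau(u)-2s-1>\alpha n$. The list therefore includes every eigenpair of index at most $\alpha n$, and we discard the other entries. The cost follows from $\Theta(u)\le\Theta(u_\alpha)+n^{-1/10}$. The listed eigenpairs have nonsingular $M_\perp$, so those of index $0$ are exactly the local maxima.

(b) Apply four Newton steps to each listed local maximum, which reduces the errors to $\gamma^{16}$. Return the entry whose refined eigenvalue is largest. Its associated eigenvalue is within $\gamma^{12}$ of the maximum. We show that it equals the maximum by the isolation argument of \cite{MVV}.

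Choose an orthonormal basis of the space of symmetric tensors, whose dimension is at most $L$. Let $a_i$ and $c_i(x)$ be the coordinates of $\cA$ and of $x^{\otimes m}$. The $a_i$ are independent Gaussians of variance $m$. For unit $x$ we have $\cA x^m=\sum_ia_ic_i(x)$ and $|c_i(x)|\le1$. Put $\delta=\gamma^5$. For each $i$ and each integer $l$, let
\begin{align*}
g_-&=\max\{\cA x^m:|x|=1,\ c_i(x)\le l\delta\},\\
g_+&=\max\{\cA x^m:|x|=1,\ c_i(x)\ge(l+1)\delta\}.
\end{align*}
Both sets are nonempty for at most $3L/\delta$ pairs $(i,l)$. With the other coordinates fixed, $g_+-g_-$ increases in $a_i$ with slope at least $\delta$. Hence $|g_+-g_-|\le\gamma^{12}$ has probability at most $2\gamma^{12}/\delta$. Except with probability $6L\gamma^2\le\gamma$, this happens for no pair.

Let $x$ be a global maximizer, and let $x'$ be the eigenvector associated with the returned entry. Outside the exceptional event, $|c_i(x)-c_i(x')|<2\delta$ for every $i$. Thus
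\[
2-2(x\cdot x')^m=\|x^{\otimes m}-x'^{\,\otimes m}\|^2\le\gamma^8 .
\]
After replacing $x$ by $-x$ if necessary when $m$ is even, this gives $|x-x'|\le\gamma^4$. The two eigenpairs are then within $2\gamma^4$ of each other. Both are associated with entries of the list, and distinct such eigenpairs are more than $\gamma^3/2$ apart. So they coincide.
\ep

\end{document}
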